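\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Sample Size Requirements for Learning Gaussian Mixtures in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many samples a polynomial time algorithm needs to cluster a mixture of $K$ spherical Gaussians in $\R^d$ with separation $R$, or to find an initial guess from which EM converges. For $\sqrt{\log K}\lesssim R\ll\min(d^{1/4},K^{1/2})$ and $d\ge K^{\Omega(1)}$, we identify the threshold
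\[
K^{2+o(1)}\max_{\ell\ge1}\left(\frac{\min\{d,K^{1/(\ell-1)}\}}{R^4}\right)^{\ell}.
\]
Our main result is a polynomial time algorithm that succeeds above this threshold for \emph{every} configuration of the centers. Below it, we prove that low-degree polynomials fail on a mixture with random centers. In particular, at the optimal separation of order $\sqrt{\log K}$ and for $d\ge K$, the threshold is $K^{o(1)}(K^2d+K^4)$, although $\tilde O(Kd)$ samples suffice without a limit on the running time.
\end{abstract}

\section{INTRODUCTION}

A spherical Gaussian mixture generates a point by choosing a component $i$ with probability $\pi_i$ and adding standard Gaussian noise to its center $\mu_i^*\in\R^d$. The resulting distribution is
\begin{equation}\label{eq:gmm}
\sum_i\pi_i\,\N(\mu_i^*,I_d).
\end{equation}
Throughout, $K$ is an integer such that $\pi_i\ge1/K$ for all $i$. There are thus at most $K$ components, and for equal weights $K$ may be taken to be their number. We write $R_{\min}=\min_{i\ne j}\|\mu_i^*-\mu_j^*\|$ for the separation.

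Estimating the centers is well understood once a rough guess is available. For $R_{\min}\gtrsim\sqrt{\log K}$, Kwon and Caramanis \cite{KC} showed that EM with sample splitting converges locally from $\tilde O(Kd)$ samples. Segol and Nadler \cite{SN} enlarged the initialization region to nearly half the separation, and analyzed EM without splitting from $\tilde O(K^3d)$ samples. This order of separation is necessary for polynomial sample size \cite{RV}.

These results do not account for the cost of the initial guess. Exhaustive search finds one from $\tilde O(Kd)$ samples \cite{KC}. Near the optimal separation, the known polynomial time algorithms use a number of samples that is a large, unspecified power of $K$ \cite{LL,DK}. In this work we determine the correct power, as a function of the dimension and the separation. Let
\begin{equation}\label{eq:Gamma}
\Gamma(K,d,R)=\max\Big\{1,\ \sup_{\ell\ge1}\big(d_\ell/R^4\big)^{\ell}\Big\},
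\end{equation}
where $d_1=d$ and $d_\ell=\min\{d,K^{1/(\ell-1)}\}$ for $\ell\ge2$.

Our main contribution, Theorem \ref{thm:upper}, is a polynomial time algorithm that locates all centers to within $R/20$ from essentially $K^2\Gamma(K,d,R)$ samples. It makes no assumption on the centers. They need not be linearly independent, generic or bounded. If $R_{\min}\ge R$, its output lies in the contraction regions of \cite{KC,SN}. Theorem \ref{thm:lower} is a matching lower bound for low-degree polynomials, the standard model for predicting computational thresholds in such problems \cite{KWB,SW}.

For $R$ of order $\sqrt{\log K}$, the two theorems give the following sample sizes, up to an arbitrarily small power of $K$.
\[
\begin{array}{c|cccccc}
\log_K d&[2,\infty)&[1,2]&[\frac34,1]&[\frac12,\frac34]&[\frac49,\frac12]&[\frac13,\frac49]\\ \hline
n&K^2d&K^4&K^2d^2&K^{7/2}&K^2d^3&K^{10/3}
\end{array}
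\]
The pattern continues, and the exponent tends to $3$ as $\log_Kd\to0$.

The formula has a simple interpretation. In dimension $p$, a component of weight $1/K$ contributes an eigenvalue of order $R^{2\ell}/K$ to the moment tensor of order $2\ell$, viewed as a $p^\ell\times p^\ell$ matrix. This exceeds the sampling noise $\sqrt{p^\ell/n}$ when $n\ge K^2(p/R^4)^\ell$. The moments of lower order can be made useless by placing the centers symmetrically in dimension $p\ll K^{1/(\ell-1)}$. Theorem \ref{thm:upper} shows that no configuration of centers is harder than these.

As in Liu and Li \cite{LL}, our algorithm learns a subspace that nearly contains the tensor powers of the centers, one tensor factor at a time. Three further ideas give the exact exponent.
\begin{enumerate}
\item Before estimating the subspace of order $s$, we use its symmetry to reduce the search space from dimension $Kd$ to about $K^{s/(s-1)}$. The bound follows from strong subadditivity of von Neumann entropy.
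\item The noise in the search space is strongly anisotropic. We run PCA separately in dyadic blocks of its spectrum, which makes the error depend only on a Frobenius norm.
\item A call to this procedure is only required to halve the current error in the centers. A very modest accuracy then suffices, and distant centers can be discarded beforehand.
\end{enumerate}

\subsection{Previous work}

Spectral projection followed by distance-based clustering succeeds at separation about $\min(K,d)^{1/4}$ \cite{VW}. Higher moments reach separation $K^\gamma$ for any fixed $\gamma>0$, with a sample exponent that grows as $\gamma\to0$ \cite{HL,KSS,DKS}. Liu and Li \cite{LL} obtained polynomial time at separation $(\log K)^{1/2+c}$. They introduced the implicit representation of tensor subspaces, and the test for two samples to share a component, that we use here. They also reduce the diameter of the mixture recursively. Diakonikolas and Kane \cite{DK} generalized their method and reached separation $O(\sqrt{\log K})$ when all distances between centers are comparable. For polynomial time density estimation without separation, see \cite{TH}. These works aim at some polynomial bound and do not determine its exponent.

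Statistical physics predicts a computational barrier at $n\asymp K^2d/R^4$ in high dimension \cite{Les}. This is the term $\ell=1$ in \eqref{eq:Gamma}. Even, Giraud and Verzelen \cite{EGV1,EGV2} established it for low-degree polynomials. Carpentier and Verzelen found a further barrier for $d\ge K$, along with a non-spectral procedure that attains its rate \cite{CV1}. They studied the low-degree complexity for $K\gg d$ in \cite{CV2,CV3}. Theorem \ref{thm:lower} overlaps with this line of work, and we claim no priority for its exponents. We include a short proof in the uniform form that we need. To our knowledge, no polynomial time algorithm was known to attain the full threshold for arbitrary centers.

\section{PROBLEM SETUP AND NOTATIONS}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$ for the orthogonal projection onto a subspace $V$. For a multi-index $\alpha$, $H_\alpha$ is the monic Hermite polynomial, so that $\E H_\alpha(Z)^2=\alpha!$ for a standard Gaussian $Z$. The letters $c,C$ denote positive universal constants. Running times count arithmetic operations, Gaussian draws and eigendecompositions.

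The function $\Gamma$ is nondecreasing in $d$ and nonincreasing in $R$. For $R\ge1$, the terms in \eqref{eq:Gamma} decrease once $K^{1/(\ell-1)}\le d$. Hence, for $d\ge2$ and $x,R\ge1$,
\begin{equation}\label{eq:stable}
\Gamma(K,d,R)\le x^{8+4\log K/\log d}\,\Gamma(K,d,xR).
\end{equation}

\subsection{Initialization and low-degree tests}

A finite set $\mathcal C\subset\R^d$ is an \emph{$r$-cover} if its Hausdorff distance from the set of centers is at most $r$. Following \cite{SN}, $\mathcal U_\lambda$ is the set of initial guesses with $\|\mu_i-\mu_i^*\|\le\lambda\min_{j\ne i}\|\mu_i^*-\mu_j^*\|$ for all $i$.

The lower bound concerns a basic task that any clustering rule performs: deciding whether two points come from the same component. Let $K=2k$ and $p\le d$. Draw $\vartheta_1,\dots,\vartheta_k$ independently from $\N(0,I_p)$, regarded as vectors in $\R^d$, and set $\rho=R/\sqrt p$. Let $X_1,\dots,X_n$ be samples from the equally weighted mixture with centers $\pm\rho\vartheta_j$. We observe two more points, with independent noises $Z,Z'\sim\N(0,I_d)$:
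\begin{equation}\label{eq:PQ}
\begin{aligned}
\PP:\quad&X=\rho\vartheta_1+Z,\quad X'=\rho\vartheta_1+Z',\\
\QQ:\quad&X=\rho\vartheta_1+Z,\quad X'=\rho\vartheta_2+Z'.
\end{aligned}
\end{equation}
A polynomial $f(X,X',X_1,\dots,X_n)$ is said to fail if $|\E_\PP f-\E_\QQ f|$ is negligible compared with its standard deviation under $\QQ$.

\section{THE SAMPLE SIZE FOR POLYNOMIAL TIME LEARNING}

\subsection{Upper bound}

Our main theorem holds without any separation assumption.

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1)$ there are a constant $C_\varepsilon$ and a randomized algorithm with the following property. Let $K\ge C_\varepsilon$, $R\ge C_\varepsilon\sqrt{\log K}$ and
\begin{equation}\label{eq:n}
n\ge K^{\varepsilon}\left(K^2\,\Gamma\Big(K,d,\frac R{\sqrt{\log K}}\Big)+\frac{Kd}{R^2}\right).
\end{equation}
Given $K$, $R$ and $n$ samples from any mixture \eqref{eq:gmm} with weights at least $1/K$, the algorithm returns an $R/20$-cover with probability at least $1-1/K$. Its running time is at most $(nd)^{C}$.
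\end{theorem}

The term $Kd/R^2$ is needed to estimate the centers to this accuracy even from labeled data. It is dominated by the first term when $R^2\le K$.

\begin{corollary}\label{cor:init}
If also $R_{\min}\ge R$, then with the same probability we obtain one estimate $\mu_i$ per component, with $\|\mu_i-\mu_i^*\|\le R/20$. In particular $\mu\in\mathcal U_{1/20}$. The nearest center rule mislabels a new sample with probability at most $Ke^{-R^2/13}$.
\end{corollary}

\begin{proof}
Two points of the cover are within $R/10$ of each other if they are close to the same center, and at least $9R/10$ apart otherwise. Keep one point from each group. Then $\mu_i^*$ lies at distance at least $2R/5$ from the bisector of $\mu_i$ and $\mu_j$, on the side of $\mu_i$. A Gaussian tail bound gives the last claim.
\end{proof}

The local convergence theorems for EM and gradient EM in \cite{SN} therefore apply to this initial guess.

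\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $K$ be even, $2\le D\le K/8$ and $R^2\ge\log K$. Suppose that
\[
(D^{26}R)^4\le d\qquad\text{and}\qquad n\le K^2\,\Gamma(K,d,D^{26}R).
\]
Then there is $p\le d$ such that, in the model \eqref{eq:PQ}, $R_{\min}\ge R$ with probability at least $1-1/K$, and every polynomial $f$ of degree at most $D$ satisfies
\[
|\E_\PP f-\E_\QQ f|\le D^{-1}\sqrt{\Var_\QQ f}.
\]
\end{theorem}

By \eqref{eq:stable}, the two theorems give the same exponent.

\begin{corollary}
Let $d=K^{a+o(1)}$ and $R=K^{b+o(1)}$, where $0\le b<a/4$ and $b\le1/2$. With the convention $1/0=\infty$, define
\[
e(a,b)=2+\max_{\ell\ge1}\ \ell\Big(\min\Big\{a,\frac1{\ell-1}\Big\}-4b\Big).
\]
For each $\delta>0$ there are $c',C'>0$ such that the following holds when $R\ge C'\sqrt{\log K}$ and $K$ is large and even. If $n\ge K^{e(a,b)+\delta}$, the conclusion of Corollary \ref{cor:init} is achieved in polynomial time for every mixture with $R_{\min}\ge R$. If $n\le K^{e(a,b)-\delta}$, all polynomials of degree at most $K^{c'}$ fail in \eqref{eq:PQ}, for a suitable $p$.
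\end{corollary}

For $d\ge K$, only the terms $\ell=1,2$ matter, and the threshold is
\[
\frac{K^2d}{R^4}+\frac{K^4}{R^8}.
\]
Equivalently, for $n\ge K^2$ the critical value of $R^2$ is $\log K+K\sqrt{d/n}+K/n^{1/4}$, up to a factor $K^{o(1)}$. The spectral method of \cite{VW} requires $R^2\gtrsim\sqrt K$ however large $n$ is.

We note the limits of these results. The lower bound is a theorem about polynomials, and its extension to all efficient algorithms is conjectural. The two bounds need not agree up to $K^{o(1)}$ when $d$ is polylogarithmic in $K$. The constant $C_\varepsilon$ is large, and the algorithm is not intended for practical use. The restriction $R^4\ll d$ in Theorem \ref{thm:lower} is natural, since for $R^4\gg d\log K$ the distance between two samples already reveals whether they share a component.

\section{PROOF FOR THE ALGORITHM}\label{sec:upper}

Until the last step we work in $\HH=\R^p$, where $p=\min(d,K)$. Set
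\begin{equation}\label{eq:param}
\eta=\frac\varepsilon{25},\qquad t=\left\lfloor\frac{\eta\log K}{\log(10^4/\eta)}\right\rfloor,\qquad K_1=3K\log_2K .
\end{equation}
Thus $(10^4/\eta)^t\le K^\eta$ and $24t\le\log K$. Throughout, $K$ is large in terms of $\varepsilon$. The lemmas of this section are proved in Appendix \ref{app:upper}.

We first consider an idealized input. Let $a_i\in\HH$ be at most $K$ vectors of norm at most $1$. Let $w_i\ge0$ satisfy $\sum_iw_i\le1$, and let $\sigma\le1$. A \emph{local sample} is a tuple $(Y_1,\dots,Y_{2t})$. With probability $w_i$ its entries are independent $\N(a_i,\sigma^2I_p)$ vectors, and with the remaining probability they are all zero. We call $a_i$ \emph{heavy} if $w_i\ge1/(2K)$. Our aim is a subspace of dimension at most $K_1$ that nearly contains $a^{\otimes t}$ for every heavy $a$.

Suppose that such a subspace $W\subset\HH^{\otimes(s-1)}$ has been found at order $s-1$. Then $a^{\otimes s}$ is close to $W\otimes\HH$, and it remains so if the free factor is moved to another position. We use these additional constraints as follows. Let $\Pi_j$ be the projection on $\HH^{\otimes s}$ that applies $P_W$ to the factors other than the $j$-th. Let $J$ be the set of the last $\min\{s,\lceil1/\eta\rceil+1\}$ positions, and let $B$ be the compression of $\sum_{j\in J}(I-\Pi_j)$ to $W\otimes\HH$. Define $V(W)\subset W\otimes\HH$ as the span of the eigenvectors of $B$ with eigenvalue at most $\eta$.

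\begin{lemma}\label{lem:prune}
Let $s\ge2$, $\dim W\le K_1$ and $V=V(W)$. Then $\dim V\le K^{s/(s-1)+10\eta}$. Moreover, for all $\|a\|\le1$,
\[
\dist(a^{\otimes s},V)\le\frac3\eta\,\dist(a^{\otimes(s-1)},W).
\]
\end{lemma}

This dimension bound is the source of the function $\Gamma$.

\begin{lemma}\label{lem:frob}
Let $V$ be as in Lemma \ref{lem:prune} with $s\le t$, or let $s=1$ and $V=\HH$. For all $\|a\|\le1$,
\begin{equation}\label{eq:F}
\big\|P_V(aa^\top+\sigma^2I)^{\otimes s}P_V\big\|_F\le F:=K^{6\eta}\,\Gamma(K,p,1/\sigma)^{1/2}.
\end{equation}
\end{lemma}

We now estimate a subspace of $V$. From a local sample, form
\[
G=P_V(Y_1\otimes\dots\otimes Y_s),\qquad G'=P_V(Y_{t+1}\otimes\dots\otimes Y_{t+s}).
\]
\emph{Blockwise PCA} uses two independent batches of $m$ local samples.
\begin{enumerate}
\item Average $GG^\top$ over the first batch, and order the eigenvectors of this operator on $V$ by decreasing eigenvalue. For $b=0,1,\dots$, let $P_b$ project onto those with index in $[2^b,2^{b+1})$.
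\item For each $b$, average $\frac12P_b(GG'^\top+G'G^\top)P_b$ over the second batch. Keep its top $K$ eigenvectors in the range of $P_b$, or all of them if there are fewer.
\item Return the span $W'$ of the vectors kept.
\end{enumerate}

\begin{lemma}\label{lem:block}
Let $s\le t$. Let $V\subset\HH^{\otimes s}$ be a fixed subspace of dimension at most $K^{2+\eta}$ that satisfies \eqref{eq:F}, and let $K^{2+22\eta}\le m\le K^5$. Then $\dim W'\le K_1$. With probability at least $1-K^{-9}$, every heavy $a$ satisfies
\[
\dist(P_Va^{\otimes s},W')^2\le K^{1+3\eta}F/\sqrt m .
\]
\end{lemma}

\begin{proposition}\label{prop:subspace}
Let $K^{2+22\eta}\,\Gamma(K,p,1/\sigma)\le m\le K^5$. From $2tm$ local samples one can compute, in time $K^{C}$, a subspace $W_t\subset\HH^{\otimes t}$ of dimension at most $K_1$ with the following properties. With probability at least $1-K^{-8}$,
\begin{equation}\label{eq:close}
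\dist(a^{\otimes t},W_t)\le320^{-t}
\end{equation}
for every heavy $a$. For any $y_1,\dots,y_t\in\HH$, the norm $\|P_{W_t}(y_1\otimes\dots\otimes y_t)\|$ can be evaluated in time $K^C$.
\end{proposition}

\begin{proof}
Let $V_1=\HH$ and $V_s=V(W_{s-1})$ for $s\ge2$. Obtain $W_s$ from $V_s$ by blockwise PCA on fresh batches. Lemma \ref{lem:block} applies, since $\dim V_s\le K_1p\le K^{2+\eta}$. Let $\delta_s$ be the largest value of $\dist(a^{\otimes s},W_s)$ over heavy $a$, with $\delta_0=0$. The three lemmas give
\[
\delta_s\le(3/\eta)\,\delta_{s-1}+K^{-\eta}.
\]
Therefore $\delta_t\le(3/\eta)^tK^{-\eta}\le320^{-t}$, by \eqref{eq:param}.

Since $W_s\subset W_{s-1}\otimes\HH$, we store an orthonormal basis of $W_s$ by its coordinates in the product basis of $W_{s-1}\otimes\HH$. Every basis vector is then a tensor train of rank at most $K_1$. That is, its entries have the form $A_1(i_1)\cdots A_s(i_s)$, with matrices of size at most $K_1$. The inner product of two such tensors is computed in time $K^C$ by contracting one position at a time. Product tensors have this form. So do the vectors of an orthonormal basis of the range of $\Pi_j$, obtained by inserting a coordinate vector at position $j$ in a basis vector of $W_{s-1}$. Hence $B$, $G$, $G'$ and the required norm can all be computed in time $K^C$.
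\end{proof}

The subspace $W_t$ yields the following form of the test in \cite{LL}.

\begin{lemma}\label{lem:test}
Let $\dim W_t\le K_1$, and let $a,a'$ have norm at most $1$ and satisfy \eqref{eq:close}. Let $Y_j\sim\N(a,\sigma^2I)$ and $Y'_j\sim\N(a',\sigma^2I)$ be independent. Accept if
\[
\big\|P_{W_t}\big((Y_1-Y_1')\otimes\dots\otimes(Y_t-Y_t')\big)\big\|\le\sigma^{t/2}.
\]
Suppose that $\sigma$ is below a positive constant depending only on $\varepsilon$. If $a=a'$, the test rejects with probability at most $K^{-10}$. If $\|a-a'\|\ge1/80$, it accepts with probability at most $K^{-10}$.
\end{lemma}

To apply these results to a mixture, we use the standard splitting of Gaussian noise. Let $X\sim\N(\mu,vI)$, and let $\xi_1,\dots,\xi_q$ be independent $\N(0,qvI)$ vectors with average $\bar\xi$. Then the vectors $X+\xi_j-\bar\xi$ are independent, each with law $\N(\mu,qvI)$. We split every sample into three copies of variance $3$, and split the third again into $2t$ \emph{views} of variance $6t$. Set
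\[
m=\big\lceil K^{2+22\eta}\,\Gamma(K,p,R/\sqrt{\log K})\big\rceil .
\]
Since $p\le K$, the value of $\Gamma$ here is at most $K^2$. Thus $m\le K^5$.

\begin{proposition}\label{prop:halve}
Consider a mixture \eqref{eq:gmm} in $\R^p$, and let $r\ge R/40$. Given an $r$-cover $\mathcal C$ with at most $K^2$ points and $(2t+2)m$ fresh samples, one can compute in time $K^C$ a set of at most $K^2$ points that is an $r/2$-cover with probability at least $1-K^{-2}$.
\end{proposition}

\begin{proof}
Divide the samples into $K^2$ queries, $m$ candidates and $2tm$ training samples.

\emph{Locations.} The location of a sample is the point $\hat c\in\mathcal C$ nearest to its first copy. Let $\mu$ be the center of the sample, and fix $c'\in\mathcal C$ with $\|c'-\mu\|\le r$. Except with probability $K^2e^{-r^2/24}\le K^{-10}$, the noise of the first copy has component at most $r/2$ in every direction $c''-c'$ with $c''\in\mathcal C$. The first copy is at least as close to $\hat c$ as to $c'$, so $\|\hat c-c'\|/2\le r+r/2$. Hence
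\begin{equation}\label{eq:loc}
\|\hat c-\mu\|\le4r .
\end{equation}

\emph{Subspaces.} Fix $c\in\mathcal C$. If the location of a training sample is within $16r$ of $c$, apply the map $y\mapsto(y-c)/(20r)$ to its views. Otherwise replace its views by zeros. For the analysis, also replace them by zeros if the center of the sample is farther than $20r$ from $c$. This changes nothing when \eqref{eq:loc} holds for all samples.

Given the component, the views are independent of the first copy. We thus obtain i.i.d.\ local samples with
\[
a_i=\frac{\mu_i^*-c}{20r},\qquad\sigma=\frac{\sqrt{6t}}{20r}\le\frac{\sqrt{\log K}}R\le\frac1{C_\varepsilon}.
\]
By \eqref{eq:loc}, every center within $12r$ of $c$ is heavy. Let $W_t^c$ be the subspace given by Proposition \ref{prop:subspace}.

\emph{New points.} Take a query with location $c$ and center $\mu$. Compare it with every candidate located within $8r$ of $c$, by applying the test of Lemma \ref{lem:test} to the rescaled views, with the subspace $W_t^c$. Output the average of the second copies of the accepted candidates.

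By \eqref{eq:loc}, all centers in these comparisons are within $12r$ of $c$, so they are heavy. Also, every candidate from the component of the query is compared. If no test errs, all these candidates are accepted, and every accepted candidate has its center within $20r/80=r/4$ of $\mu$.

Three more events hold except with probability $e^{-\Omega(K)}$. First, every component has at least $m/(2K)\ge K/2$ candidates. Second, the noise in each average has norm at most $2\sqrt K\sqrt{6/K}\le r/4$. Here we use that, given the components, the second copies are independent of the accepted sets. Third, every component contains a query. The output is then an $r/2$-cover. The total probability of failure is at most
\[
(2t+2)K^5K^{-10}+K^2K^{-8}+K^7K^{-10}+e^{-\Omega(K)}\le K^{-2}.\qedhere
\]
\end{proof}

The reduction to dimension $K$ is the spectral projection of \cite{VW}. We need it with a bound that does not involve the norms of the centers.

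\begin{lemma}\label{lem:pca}
Let $d>K$, and let $U$ be the span of the top $K$ right singular vectors of a matrix whose rows are $n_0\ge K^2$ samples from \eqref{eq:gmm}. With probability $1-e^{-\Omega(K)}$, for all $i$,
\[
\dist(\mu_i^*,U)^2\le CK\big(\sqrt{d/n_0}+d/n_0\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $d>K$, apply Lemma \ref{lem:pca} to half of the samples. By \eqref{eq:n}, $n$ is at least $K^\varepsilon$ times each of $K^2$, $K^2d/R^4$ and $Kd/R^2$. Hence all centers are within $R/40$ of $U$. Project the remaining samples onto $U$. It now suffices to find an $R/40$-cover for a mixture in dimension $p\le K$.

With probability $1-e^{-\Omega(K)}$, a set of $K^2$ samples is a $2\sqrt K$-cover. Apply Proposition \ref{prop:halve} repeatedly, with fresh samples, until the radius is at most $R/40$. This takes at most $\log_2K$ rounds, so the total probability of failure is at most $1/K$. The rounds use $O(m\log^2K)$ samples. Since $22\eta<\varepsilon$, this is less than $n/4$.
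\end{proof}

\section{PROOF FOR THE LOWER BOUND}\label{sec:lower}

We construct a random variable $h$ of small variance such that $\E_\PP f=\E_\QQ[hf]$ for all low-degree $f$. As in the orthogonal expansion method of Sohn and Wein \cite{SoW}, $h$ may depend on the latent variables. Cumulant expansions for related purposes appear in \cite{SW,RSWY}. The moments of high order will be masked by the Gaussian noise. Those of low order will be masked by the randomness of the other centers, as in Wein's lower bound for tensor decomposition \cite{Wein}.

Let $\ell\ge1$ attain the maximum in $\Gamma(K,d,D^{26}R)$, so that $d_\ell\ge D^{104}R^4$. Set
\[
s=\ell-1,\qquad L=D^{50},\qquad p=\lfloor d_\ell/L\rfloor,\qquad\lambda=\rho^4p=R^4/p.
\]
Since $L\lambda\le2L^2R^4/d_\ell\le D^{104}R^4/d_\ell$, we have
\begin{equation}\label{eq:cond}
L\lambda\le1,\qquad(Lp)^s\le K,\qquad n\le K^2(L\lambda)^{-(s+1)}.
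\end{equation}
The last $d-p$ coordinates are pure noise. Averaging $f$ over them preserves its means and does not increase its degree or its variance. We may therefore assume that $d=p$.

We first make the sample size random. For each $j\in[k]$, let group $j$ contain a Poisson number of points with mean $\nu=2n/k$. Each point has the form $X_a=\pm\rho\vartheta_j+Z_a$, with an independent sign and noise. Given their total number, the points in random order are i.i.d.\ samples from the mixture.

Let $Q_\alpha$ be the polynomial of degree $|\alpha|$ with $\E_ZQ_\alpha(\rho\vartheta+Z)=H_\alpha(\vartheta)$. These polynomials form a basis. For $z\in(0,1)$, consider the generating function
\begin{equation}\label{eq:gen}
\Phi=\exp\Big(\frac{u\cdot X+v\cdot X'}\rho-\frac{\|u\|^2+\|v\|^2}{2\rho^2}\Big)\prod_a\Big(z+\frac1\nu\sum_{\alpha\ne0}\tau_\alpha Q_\alpha(X_a)\Big).
\end{equation}
Here $u_i,v_i$ are formal variables of degree $1$, and $\tau_\alpha$ is a formal variable of degree $|\alpha|$. \emph{All series are taken modulo terms of degree greater than $D$}, and expectations are taken coefficient by coefficient. For $\vartheta\sim\N(0,I_p)$, write
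\[
\tau(\vartheta)=\sum_{\alpha\ne0,\ |\alpha|\text{ even}}\tau_\alpha H_\alpha(\vartheta),\qquad\langle g\rangle=\frac{\E[g(\vartheta)e^{\tau(\vartheta)}]}{\E[e^{\tau(\vartheta)}]}.
\]
Given $\vartheta_j$, the product over group $j$ in \eqref{eq:gen} has mean $e^{\nu(z-1)+\tau(\vartheta_j)}$. Consequently,
\begin{equation}\label{eq:ratio}
\E_\PP\Phi=\mathcal R\cdot\E_\QQ\Phi,\qquad\mathcal R=\frac{\langle e^{(u+v)\cdot\vartheta}\rangle}{\langle e^{u\cdot\vartheta}\rangle\langle e^{v\cdot\vartheta}\rangle}.
\end{equation}

We expand $\mathcal R$ in new variables. Let $\beta\ne0$ have even degree $|\beta|\le D$. Call $\beta$ \emph{low} if $|\beta|\le2s$, and \emph{high} otherwise. Define
\begin{equation}\label{eq:y}
y_\beta=\begin{cases}\langle H_\beta\rangle/\beta!&\text{if $\beta$ is low},\\ \langle\partial^\beta\tau\rangle/\beta!&\text{if $\beta$ is high}.\end{cases}
\end{equation}
A monomial $\mm=u^\gamma v^{\gamma'}y_{\beta_1}\cdots y_{\beta_r}$ has degree and weight
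\[
|\mm|=|\gamma|+|\gamma'|+\sum_i|\beta_i|,\qquad\omega(\mm)=|\gamma|+|\gamma'|+\sum_i\max\{|\beta_i|,2s\}.
\]
It is \emph{even} if every entry of $\gamma+\gamma'+\sum_i\beta_i$ is even. The following two lemmas are proved in Appendix \ref{app:lower}. The first realizes each monomial by a random variable of small norm. The second bounds the coefficients of $\mathcal R$, independently of the dimension.

\begin{lemma}\label{lem:mult}
There are random variables $h_\mm$, indexed by the monomials of degree at most $D$ and orthogonal under $\QQ$, such that $h_1=1$ and, for every $z$,
\[
\E_\QQ[h_\mm\Phi]=\mm\cdot\E_\QQ\Phi,\qquad\E_\QQ h_\mm^2\le p^{-|\mm|/2}\big(4D/\sqrt L\big)^{\omega(\mm)}.
\]
\end{lemma}

\begin{lemma}\label{lem:coef}
There is a unique expansion $\mathcal R=\sum_{|\mm|\le D}c_\mm\mm$. It satisfies $c_1=1$ and $|c_\mm|\le2D^{8\omega(\mm)}$, and $c_\mm=0$ unless $\mm$ is even.
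\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The squared distance between two centers is distributed as $2\rho^2\chi_p^2$ or $4\rho^2\chi^2_p$. It is below $R^2$ with probability at most $e^{-p/16}$. Since $p\ge LR^4\ge L\log^2K$, a union bound proves the claim on $R_{\min}$.

Let $h=\sum_\mm c_\mm h_\mm$. By \eqref{eq:ratio} and the two lemmas, $\E_\QQ[h\Phi]=\E_\PP\Phi$.

An even monomial of degree $g$ can be encoded by a word of length $g$ over $[p]$ whose letters can be paired off, together with one of four marks on each letter. The mark indicates whether the letter belongs to $u$, belongs to $v$, starts a factor $y_\beta$, or continues one. There are thus at most $4^g(Dp)^{g/2}$ such monomials. Using $\omega(\mm)\ge|\mm|$ and $L=D^{50}$, we get
\[
\Var_\QQ h\le\sum_{g\ge2}4^gD^{g/2}\cdot4\big(4D^{-8}\big)^g\le4\sum_{g\ge2}D^{-7g/2}\le D^{-4}.
\]

We now return to a fixed sample size. Let $T$ be the total number of points $X_a$. It has the same law under $\PP$ and $\QQ$. The coefficient of $u^\gamma v^{\gamma'}\tau_{\alpha_1}\cdots\tau_{\alpha_r}$ in $\Phi$ is a nonzero constant times
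\[
z^{T-r}H_\gamma(X)H_{\gamma'}(X')\sum_{a_1,\dots,a_r\text{ distinct}}\ \prod_iQ_{\alpha_i}(X_{a_i}).
\]
Comparing powers of $z$ shows that the identity $\E_\QQ[h\Phi]=\E_\PP\Phi$ holds conditionally on each value of $T$. Given $T=n'$, these coefficients span the polynomials of degree at most $D$ that are symmetric in $X_1,\dots,X_{n'}$. For each such $f$, including the constant $1$,
\[
\E_\PP[f\mid T=n']=\E_\QQ[hf\mid T=n'].
\]
Since $T$ is Poisson with mean $2n$, we have $\Pr(T\ge n)\ge1/2$. Hence some $n'\ge n$ satisfies $\Var_\QQ(h\mid T=n')\le2D^{-4}\le D^{-2}$. The Cauchy--Schwarz inequality proves the theorem for symmetric polynomials in $n'$ samples.

Finally, a polynomial in $n$ samples is also a polynomial in $n'$ samples. Symmetrizing it preserves both means and does not increase the variance.
\end{proof}

\appendix

\section{PROOFS FOR SECTION \ref{sec:upper}}\label{app:upper}

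\subsection{Preliminaries}

We use three known results.

\emph{Strong subadditivity} \cite{LR}. Let $\varrho$ be a positive semidefinite operator of trace $1$ on a tensor product. For a set $A$ of factors, let $\varrho_A$ be the partial trace over the other factors, and let $S(A)=-\tr(\varrho_A\log\varrho_A)\ge0$. Then
\[
S(A)+S(A')\ge S(A\cup A')+S(A\cap A').
\]

\emph{Hypercontractivity} \cite[Chapter 5]{Jan}. If $g$ is a polynomial of degree $s$ in Gaussian variables and $q\ge2$, then
\[
(\E\|g\|^q)^{1/q}\le(q-1)^{s/2}(\E\|g\|^2)^{1/2}.
\]
The vector-valued case follows from the scalar case by Minkowski's inequality.

\emph{Matrix moment inequality.} Let $A_1,\dots,A_m$ be independent copies of a random self-adjoint matrix $A$ of size at most $K^3$, and let $2\le q\le\log K$. Symmetrization and \cite[Theorem A.1]{CGT} give
\begin{equation}\label{eq:ros}
\Big(\E\Big\|\frac1m\sum_jA_j-\E A\Big\|^q\Big)^{1/q}\le C\log K\left(\sqrt{\frac{\|\E A^2\|}m}+\frac{(m\,\E\|A\|^q)^{1/q}}m\right).
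\end{equation}

\subsection{Proof of Lemma \ref{lem:prune}}

Write $q=|J|$, so that $2\le q\le2/\eta$. We may assume that $V\ne\{0\}$. Let $\varrho=P_V/\dim V$, so that $S([s])=\log\dim V$.

For $j\in J$, we have $\tr(\varrho(I-\Pi_j))\le\tr(\varrho B)\le\eta$. Equivalently,
\[
\tr(\varrho_{[s]\setminus j}\,P_W)\ge1-\eta .
\]
The largest $\dim W$ eigenvalues of $\varrho_{[s]\setminus j}$ therefore sum to at least $1-\eta$. The rank of this operator is at most $p\dim V\le p^2K_1\le K^4$. Grouping its eigenvalues into these largest ones and the rest gives
\[
S([s]\setminus j)\le\log2+\log K_1+4\eta\log K.
\]

Enumerate $J=\{j_1,\dots,j_q\}$ and let $A_i=[s]\setminus\{j_1,\dots,j_i\}$. By strong subadditivity,
\[
S(A_i)+S([s]\setminus j_{i+1})\ge S([s])+S(A_{i+1}).
\]
Summing over $1\le i<q$ and using $S(A_q)\ge0$ yields Han's inequality,
\[
(q-1)S([s])\le\sum_{j\in J}S([s]\setminus j).
\]
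Thus $\dim V\le(2K_1K^{4\eta})^{q/(q-1)}\le K^{q/(q-1)+9\eta}$. Either $q=s$ or $q/(q-1)\le1+\eta$, so the dimension bound follows.

Now let $\delta=\dist(a^{\otimes(s-1)},W)$. By symmetry, $\|(I-\Pi_j)a^{\otimes s}\|\le\delta$ for every $j$. In particular, $x=\Pi_sa^{\otimes s}$ lies in $W\otimes\HH$ and is within $\delta$ of $a^{\otimes s}$. Hence $\|(I-\Pi_j)x\|\le2\delta$ for every $j$, and
\[
\eta\,\dist(x,V)^2\le x^\top Bx\le4q\delta^2 .
\]
Therefore $\dist(a^{\otimes s},V)\le(1+2\sqrt2/\eta)\delta\le3\delta/\eta$. \qed

\subsection{Proof of Lemma \ref{lem:frob}}

Expand $(aa^\top+\sigma^2I)^{\otimes s}$ into $2^s\le K^\eta$ terms. A term with $\ell$ identity factors has norm at most $\sigma^{2\ell}$ and rank at most $p^\ell$. The squared Frobenius norm of its compression to $V$ is thus at most $\sigma^{4\ell}\min\{p^\ell,\dim V\}$.

For $\ell\le1$, this is at most $\Gamma(K,p,1/\sigma)$. For $2\le\ell\le s$, Lemma \ref{lem:prune} gives $\dim V\le K^{\ell/(\ell-1)+10\eta}$, so it is at most $K^{10\eta}\,\Gamma(K,p,1/\sigma)$. The triangle inequality completes the proof. \qed

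\subsection{Proof of Lemma \ref{lem:block}}

Let $N=\dim V$. There are at most $3\log_2K$ blocks, so $\dim W'\le K_1$. Take $q=\lceil10/\eta\rceil$. Then
\begin{equation}\label{eq:small}
9^s\le(2q)^s\le K^\eta,\qquad m^{1/q}\le K^\eta,\qquad N/m\le K^{-21\eta}.
\end{equation}
By Markov's inequality, a random variable exceeds $K^\eta$ times its $L^q$ norm with probability at most $K^{-10}$.

Given component $i$, the vectors $G$ and $G'$ are independent Gaussian polynomials of degree $s$. Each has mean $g_i=P_Va_i^{\otimes s}$ and second moment $S_i=P_V(a_ia_i^\top+\sigma^2I)^{\otimes s}P_V$. Let $\Sigma=\sum_iw_iS_i$. By \eqref{eq:F}, $\|S_i\|_F\le F$ and $\|\Sigma\|_F\le F$.

\emph{First batch.} Let $\zeta=F/\sqrt N$, $\tilde G=(\Sigma+\zeta I)^{-1/2}G$ and $A=\tilde G\tilde G^\top$. Given any component $i$, we have $\E\|\tilde G\|^2\le\tr(S_i)/\zeta\le N$. Apply the Cauchy--Schwarz inequality and hypercontractivity conditionally on the component. For a unit vector $x$, this gives
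\[
x^\top(\E A^2)x=\E\big[\|\tilde G\|^2(x\cdot\tilde G)^2\big]\le9^sN\,\E(x\cdot\tilde G)^2\le9^sN.
\]
Similarly, $(\E\|A\|^q)^{1/q}\le(2q)^sN$. By \eqref{eq:ros} and \eqref{eq:small}, with probability at least $1-K^{-10}$ the average $\hat\Sigma$ of $GG^\top$ satisfies
\[
\tfrac12(\Sigma+\zeta I)\preceq\hat\Sigma+\zeta I\preceq\tfrac32(\Sigma+\zeta I).
\]
The $j$-th eigenvalue of $\Sigma$ is at most $F/\sqrt j$. That of $\hat\Sigma+\zeta I$ is therefore at most $3F/\sqrt j$. It follows that
\begin{equation}\label{eq:blocks}
\|P_b\Sigma P_b\|\le6F2^{-b/2},\qquad\tr(P_bS_i)\le F2^{b/2}.
\end{equation}
The second bound holds because $P_b$ has rank at most $2^b$.

\emph{Second batch.} Condition on \eqref{eq:blocks} and fix $b$. Write $g=P_bG$, $g'=P_bG'$ and $A=\frac12(gg'^\top+g'g^\top)$. Then
\[
A^2\preceq\tfrac12\big(\|g'\|^2gg^\top+\|g\|^2g'g'^\top\big).
\]
The two bounds in \eqref{eq:blocks} now cancel each other's dependence on $b$:
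\[
\E A^2\preceq\sum_iw_i\tr(P_bS_i)\,P_bS_iP_b\preceq6F^2I .
\]
Also, $(\E\|A\|^q)^{1/q}\le(2q)^sF\sqrt N$. Let $\hat M$ be the average of $A$, and let
\[
M=\E A=\sum_iw_iP_bg_ig_i^\top P_b.
\]
By \eqref{eq:ros} and \eqref{eq:small}, with probability at least $1-K^{-10}$,
\[
\|\hat M-M\|\le\Delta:=K^{2\eta}F/\sqrt m .
\]

The matrix $M$ has rank at most $K$, so all eigenvalues of $\hat M$ after the $K$-th are at most $\Delta$. Let $x$ be a unit vector in the block that is orthogonal to the vectors kept. Then $w_i(x\cdot g_i)^2\le x^\top Mx\le2\Delta$. For heavy $a_i$, the block thus contributes at most $4K\Delta$ to $\dist(g_i,W')^2$. Summing over the blocks and taking a union bound proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:test}}

Let $b=a-a'$ and $\xi_j=Y_j-Y_j'\sim\N(b,2\sigma^2I)$. If $b=0$, the squared statistic has mean $(2\sigma^2)^t\dim W_t$. The test then rejects with probability at most $K_1(2\sigma)^t$.

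Suppose that $\|b\|\ge1/80$. Since $b\cdot a-b\cdot a'=\|b\|^2$, we may assume that $|b\cdot a|\ge\|b\|^2/2$. By \eqref{eq:close},
\[
\|P_{W_t}b^{\otimes t}\|\ge|b^{\otimes t}\cdot P_{W_t}a^{\otimes t}|\ge\|b\|^t\big((\|b\|/2)^t-320^{-t}\big)\ge c^t .
\]
Let $x$ be the unit vector along $P_{W_t}b^{\otimes t}$, and set $\psi(\xi_1,\dots,\xi_t)=x\cdot(\xi_1\otimes\dots\otimes\xi_t)$. The statistic is at least $|\psi(\xi_1,\dots,\xi_t)|$, and $\psi(b,\dots,b)\ge c^t$.

A real Gaussian variable $g$ with mean $\mu\ne0$ has density at most $1/|\mu|$ on $[-|\mu|/2,|\mu|/2]$, whatever its variance. Hence $\E|g|^{-1/2}\le C|\mu|^{-1/2}$. Since $\psi$ is linear in each argument, we can apply this bound $t$ times to get
\[
\E|\psi(\xi_1,\dots,\xi_t)|^{-1/2}\le C^tc^{-t/2}.
\]
By Markov's inequality, the test accepts with probability at most $(Cc^{-1/2}\sigma^{1/4})^t$. By \eqref{eq:param}, $t/\log K$ is bounded below in terms of $\varepsilon$. Both error probabilities are therefore at most $K^{-10}$ when $\sigma$ is small enough. \qed

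\subsection{Proof of Lemma \ref{lem:pca}}

Write the data matrix as $\Theta+\Xi$, where the rows of $\Theta$ are centers and $\Xi$ is standard Gaussian. Let $P$ project onto the column space of $\Theta$, which has dimension at most $K$ and is independent of $\Xi$. By standard bounds for Gaussian matrices \cite[Chapter 4]{Ver}, with probability $1-e^{-\Omega(K)}$,
\[
\|P\Xi\|^2\le Cd,\qquad\|\Xi^\top\Xi-n_0I\|\le\Delta:=C(\sqrt{n_0d}+d).
\]
With the same probability, every center occurs in at least $n_0/(2K)$ rows.

Let $x$ be a unit vector orthogonal to $U$. Since $\Theta$ has rank at most $K$,
\[
\|(\Theta+\Xi)x\|^2\le\|\Xi\|^2\le n_0+\Delta.
\]
On the other hand,
\[
\|(\Theta+\Xi)x\|^2\ge\tfrac12\|\Theta x\|^2-2\|P\Xi\|^2+n_0-\Delta .
\]
Thus $\frac{n_0}{2K}(\mu_i^*\cdot x)^2\le\|\Theta x\|^2\le C(\sqrt{n_0d}+d)$. \qed

\section{PROOFS FOR SECTION \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:mult}}

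For each group $j\ge3$, define
\[
\chi_{\beta,j}=\begin{cases}H_\beta(\vartheta_j)/\beta!&\text{if $\beta$ is low},\\[2pt] \rho^{|\beta|}\sum_{a\in\text{group }j}H_\beta(Z_a)/\beta!&\text{if $\beta$ is high}.\end{cases}
\]
These variables are centered, orthogonal for fixed $j$, and independent across $j$. Their second moments are at most $1$ for low $\beta$, and at most $\nu\rho^{2|\beta|}$ for high $\beta$.

Let $\Phi_j$ be the product over group $j$ in \eqref{eq:gen}. We claim that
\begin{equation}\label{eq:chi}
\E[\chi_{\beta,j}\Phi_j]=y_\beta\,\E\Phi_j.
\end{equation}
For low $\beta$ this is the definition of $y_\beta$. For high $\beta$, Gaussian integration by parts gives
\[
\E_Z\big[H_\beta(Z)Q_\alpha(\rho\vartheta+Z)\big]=\rho^{-|\beta|}(\partial^\beta H_\alpha)(\vartheta).
\]
Since $|\beta|$ is even, averaging over the sign of $\vartheta$ removes the terms with $|\alpha|$ odd. For a Poisson($\nu$) number of i.i.d.\ points $\xi_a$, we have the identity
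\[
\E\Big[\sum_ag(\xi_a)\prod_{a'}\phi(\xi_{a'})\Big]=\nu\,\E[g\phi]\;e^{\nu(\E\phi-1)}.
\]
Hence $\E[\chi_{\beta,j}\Phi_j\mid\vartheta_j]=\partial^\beta\tau(\vartheta_j)\,e^{\nu(z-1)+\tau(\vartheta_j)}/\beta!$, which proves \eqref{eq:chi}.

For $\mm=u^\gamma v^{\gamma'}y_{\beta_1}\cdots y_{\beta_r}$, let
\[
h_\mm=\rho^{|\gamma|+|\gamma'|}H_\gamma(Z)H_{\gamma'}(Z')\ \operatorname*{average}_{j_1,\dots,j_r\ge3\text{ distinct}}\ \prod_{i=1}^r\chi_{\beta_i,j_i}.
\]
We have $\E[H_\gamma(Z)e^{u\cdot Z/\rho-\|u\|^2/(2\rho^2)}]=(u/\rho)^\gamma$. Together with \eqref{eq:chi} and independence, this gives $\E_\QQ[h_\mm\Phi]=\mm\cdot\E_\QQ\Phi$.

Two products of the variables $\chi$ are orthogonal unless they assign the same multi-indices to the same groups. Hence the $h_\mm$ are orthogonal. Moreover, each product in the average is correlated with at most $r!\le D^r$ of its terms, and there are at least $(k/2)^r$ terms. Since $\gamma!\le D^{|\gamma|}$, we obtain
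\[
p^{|\mm|/2}\,\E_\QQ h_\mm^2\le(D\sqrt\lambda)^{|\gamma|+|\gamma'|}\prod_{\beta_i\text{ low}}\frac{4Dp^s}K\prod_{\beta_i\text{ high}}\frac{16Dn\lambda^{|\beta_i|/2}}{K^2}.
\]
We now apply \eqref{eq:cond}. First, $D\sqrt\lambda\le D/\sqrt L$. A low factor is at most $4DL^{-s}\le(4D/\sqrt L)^{2s}$. A high index has $|\beta|\ge2s+2$, so its factor is at most $16DL^{-|\beta|/2}\le(4D/\sqrt L)^{|\beta|}$. \qed

\subsection{Proof of Lemma \ref{lem:coef}}

Only the variables $\tau_\alpha$ with $|\alpha|$ even occur in this proof.

\emph{Inverting the substitution.} Write $y_\beta=\tau_\beta+E_\beta(\tau)$. For low $\beta$, orthogonality of the Hermite polynomials shows that every monomial of $E_\beta$ has degree at least $|\beta|$ and at least two factors. For high $\beta$,
\begin{equation}\label{eq:high}
E_\beta=\sum_{\gamma\ne0}\binom{\beta+\gamma}\gamma\tau_{\beta+\gamma}\langle H_\gamma\rangle ,
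\end{equation}
and every monomial has degree greater than $|\beta|$.

Define the order of a monomial as its degree plus its number of factors. The substitution $y=y(\tau)$ sends each monomial to the corresponding monomial in $(u,v,\tau)$ plus terms of higher order, and it does not lower degrees. It is therefore an isomorphism of the truncated polynomial rings. This proves that the expansion exists and is unique, with $c_1=1$. The inverse is obtained by iterating
\begin{equation}\label{eq:iter}
\tau\leftarrow y-E(\tau),
\end{equation}
starting from $\tau=y$. Each step raises the order of the error, so the iteration terminates.

\emph{Parity.} Reflecting coordinate $i$ changes the signs of $u_i$ and $v_i$, and multiplies $\tau_\alpha$ by $(-1)^{\alpha_i}$. This leaves $\mathcal R$ unchanged and multiplies $y_\beta$ by $(-1)^{\beta_i}$. By uniqueness, only even monomials occur.

\emph{Reduction to dimension at most $D$.} Let $I$ be the set of coordinates that occur in $\mm$, so that $|I|\le D$. Set to zero all variables $u_i,v_i,\tau_\alpha$ that involve a coordinate outside $I$. Then $\tau(\vartheta)$ depends only on the coordinates in $I$. By \eqref{eq:y}, $y_\beta=0$ whenever $\beta$ involves another coordinate. The remaining $y_\beta$, and $\mathcal R$, become their counterparts in dimension $|I|$. By uniqueness, $c_\mm$ is unchanged. It thus suffices to bound $c_\mm$ when the dimension is at most $D$. In that case there are at most $D^g$ multi-indices of degree $g$.

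\emph{Bounding the inverse.} On truncated polynomials in $(u,v,y)$, use the submultiplicative norm
\[
\Big\|\sum_\mm b_\mm\mm\Big\|_*=\sum_\mm|b_\mm|\,D^{-8\omega(\mm)}.
\]
We claim that the iteration \eqref{eq:iter} preserves the bounds
\begin{equation}\label{eq:ind}
\|\tau_\alpha\|_*\le2D^{-8\max\{|\alpha|,2s\}},
\end{equation}
which hold at the start. Assuming \eqref{eq:ind},
\[
\kappa:=\sum_\alpha(2D)^{|\alpha|/2}\|\tau_\alpha\|_*\le2\sum_{j\ge1}(2D^3)^jD^{-16\max\{j,s\}}\le3D^{-12\max\{s,1\}}.
\]
By Wick's formula, the mean of a product of Hermite polynomials of total degree $g\le2D$ counts certain pairings of $g$ points. It is therefore at most $(2D)^{g/2}$. Hence, for $|\gamma|\le D$, the terms of $\E[H_\gamma e^\tau]$ with $j$ factors $\tau_\alpha$ have total norm at most $(2D)^{|\gamma|/2}\kappa^j/j!$. Since $\E\tau(\vartheta)=0$, it follows that
\begin{equation}\label{eq:tilt}
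\big\|1/\E e^\tau-1\big\|_*\le2\kappa^2,\qquad\|\langle H_\gamma\rangle\|_*\le2(2D)^{|\gamma|/2}.
\end{equation}

If $\beta$ is low, then $s\ge1$, and the linear term of $\E[H_\beta e^\tau]/\beta!$ is $\tau_\beta$. Therefore
\[
\|E_\beta\|_*\le2\kappa^2+2(2D)^s\kappa^2\le36D^{-22s}\le D^{-16s}.
\]
If $\beta$ is high, then \eqref{eq:high}, \eqref{eq:tilt} and the bound $\binom{\beta+\gamma}\gamma\le D^{|\gamma|}$ give
\[
\|E_\beta\|_*\le\sum_{j\ge1}D^{2j}\cdot D^{2j}\cdot2D^{-8|\beta|-16j}\cdot2(2D)^j\le D^{-8|\beta|}.
\]
In both cases $\|E_\beta\|_*\le\|y_\beta\|_*$, which proves the claim. Thus \eqref{eq:tilt} holds for the inverse substitution.

\emph{Bounding $\mathcal R$.} Let $M(u)=\sum_\gamma\langle H_\gamma\rangle u^\gamma/\gamma!$. Then
\[
\mathcal R=e^{u\cdot v}\,\frac{M(u+v)}{M(u)M(v)}.
\]
By \eqref{eq:tilt}, each of $M(u)$, $M(v)$ and $M(u+v)$ differs from $1$ in norm by at most
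\[
2\big(\exp(2D^{-7}\sqrt{2D})-1\big)\le0.1 .
\]
Also $\|e^{u\cdot v}\|_*\le1.1$. Hence $\|\mathcal R\|_*\le2$, which implies $|c_\mm|\le2D^{8\omega(\mm)}$. \qed

\end{document}
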